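# Finding Real-Valued Single-Source Shortest Paths in $O(m+n\log n)$ Expected Time on Endpoint-Independent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a directed network with $n$ vertices and $m$ edges whose real, possibly negative, costs come from an endpoint-independent distribution. We compute the distances from a source, or report that a negative cycle exists, in $O(m+n\log n)$ expected time. If the edge lists are presorted by cost, with ties in random order, the expected time is $O(n\log n)$. This is optimal for algorithms that access only these lists, and it improves the $O(n^2\log n)$ bound of Kolliopoulos and Stein by a factor of $n$. In the same model we find all pairwise distances in $O(n^2\log n)$ expected time. Random bits are used only to order edges of equal cost.

We also give a deterministic single-source algorithm with $O(n^2)$ expected time under a much weaker assumption: the cost matrix is arbitrary, except that one random permutation has been applied to its columns.

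## 1 Introduction

In the single-source shortest path problem (SSSP) the input is a directed network $G=(V,E,c)$ with real edge costs and a source $s$. We must either report that $G$ contains a cycle of negative cost or find the distance from $s$ to every vertex. The all pairs problem (APSP) asks the same for every source.

The Bellman-Ford algorithm [B58, FF62] takes $O(nm)$ time. Kolliopoulos and Stein [KS95] gave an algorithm with $O(n^2\log n)$ expected time in the *endpoint-independent* model of Bloniarz [B83]. In this model the costs leaving each vertex are arbitrary, but they are matched to their endpoints at random. Their algorithm sorts the edge lists and then makes $n-1$ passes, so presorted lists do not improve its bound. For nonnegative costs much better bounds are known: $O(m+n\log n)$ time [FT87], and $O(n\log n)$ expected time with presorted lists [MT87, MP97].

We show that negative costs add only a constant factor to these bounds in expectation. For every endpoint-independent distribution we solve SSSP in $O(m+n\log n)$ expected time. With presorted lists and ties in random order we solve it in $O(n\log n)$ expected time, which gives APSP in $O(n^2\log n)$ expected time (Theorem 2.1). The first bound is linear once $m\ge n\log n$. The second matches the $\Omega(n\log n)$ lower bound of Mehlhorn and Priebe [MP97], which holds in this model, even with nonnegative costs, for algorithms that access only the sorted outgoing lists.

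The definition in [KS95] treats the diagonal of the cost matrix like any other entry. We prove our bounds for that definition and also for the variant without loops (Theorem 3.1). Finally, we obtain $O(n^2)$ expected time deterministically, assuming only that the distribution is invariant under permuting entire columns (Theorem 3.2).

All our algorithms are correct on every input. Expectations are over the whole distribution and are not conditioned on the absence of negative cycles. That absence is compatible with many negative edges. For independent costs uniform on $[-\frac1{10n},1-\frac1{10n}]$, there are $n/10$ negative edges on average, while the expected number of negative cycles is at most $\sum_k(e/10)^k/k<1/3$.

Our method runs a Dijkstra-like search from every vertex, for as long as its paths have negative cost. A search that reaches another vertex waits for the search from that vertex to finish and then copies its result. The analysis rests on one observation. If a search does work on an edge, then redirecting the edge to the origin of the search closes a negative cycle, and the algorithm stops at the first cycle it finds. Counting these redirections bounds the expected work.

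**Previous and Related Work.** For integer costs, near-linear worst case time was achieved in [BNW22]. For real costs, Fineman [F24] was the first to beat Bellman-Ford in the worst case. Later randomized algorithms reached $n^{2+o(1)}$ time [LLZ26, KhS26] and then $m^{1+o(1)}$ time [HLLZ26]. To our knowledge, the best previous bound in our setting was the smaller of $m^{1+o(1)}$ and $O(n^2\log n)$. We do not improve any worst case bound.

The average case study of nonnegative costs goes back to Spira [S73] and was continued in [B83, MT87, MP97]. For particular nonnegative distributions, such as the exponential, faster algorithms exist [PSSZ13, WZ15]. Cooper, Frieze, Mehlhorn and Priebe [CFMP00] solve SSSP in $O(n^2)$ time and APSP in $O(n^2\log n)$ time, with high probability, in the vertex-potential model. That is a different model, in which independent nonnegative costs are shifted by a potential and negative cycles cannot occur.

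We borrow several ideas. Searches that continue while their distance is negative, and that expose a negative cycle by depending on each other cyclically, appear in Morris's algorithm for temporal networks [M14]. Our counting is a switching argument, in the spirit of Joyal's correspondence between paths and cycles [J81]. Section 2.3 uses Spira's coupon collector argument and Bloniarz's idea of inspecting $\log n$ edges at a time.

Section 2 presents and analyzes the algorithm. Section 3 treats the two variations of the model, and Section 4 lists open questions.

## 2 The Algorithm

A *potential* is a function $\pi$ with $\pi(y)\le\pi(x)+c(x,y)$ for every edge $(x,y)$. A network with a potential has no negative cycle. In Section 2.1 we give a procedure that finds a potential or detects a negative cycle, and in Section 2.2 we bound its expected time. In Section 2.3 we use the potential to compute distances.

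Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $H_n=\sum_{i\le n}1/i$. We work on a RAM that adds, subtracts and compares costs in unit time. Until the proof of Theorem 2.1 the edge lists are assumed sorted by cost. An edge $e$ is identified by its tail and its position in the list of that tail. Its head is denoted $h(e)$. Thus an edge keeps its identity and its cost when we change its head.

### 2.1 Skeleton of the algorithm

Each vertex $u$ has a *search*, also called $u$. The search keeps a *table* with a label $d_u(x)$ and a counter $p_u(x)$ for each vertex $x$. Initially $d_u(u)=0$, all other labels are $\infty$, and all counters are $0$. We use the following terms.

- $S_u$ is the set of vertices with finite label.
- The first $p_u(x)$ edges out of $x$ are *covered* by $u$, and $P_u$ is the set of all edges covered by $u$.
- For $x\in S_u$, the first uncovered edge out of $x$, if there is one, is a *candidate* of $u$.
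- The *value* for $u$ of an edge $e$ with tail $x$ is $d_u(x)+c(e)$.

A search is *enabled* if it is unfinished and is not waiting for an unfinished search. The *waiting graph* has an arc $u\to w$ whenever $u$ waits for $w$. The procedure appears in Figure 1.

```
procedure STEP(u)
    if u is not waiting then
        if u has no candidate of negative value then u finishes;
        else u selects a candidate e of least value (ties: smallest tail)
             and waits for h(e);
    else    {merge along the selected edge e, of value κ and head w}
        increase p_u(tail of e) by 1;
        for all x ∈ S_w do
            if κ + d_w(x) < d_u(x) then
                d_u(x) := κ + d_w(x);  p_u(x) := p_w(x);
        u stops waiting;

procedure POTENTIAL(G)
    while some search is enabled do
        STEP(u) for the smallest enabled u;
        if the waiting graph has a cycle then
            report a negative cycle and stop;
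    return π, where π(x) = min_u d_u(x);
```

Figure 1: Procedure POTENTIAL. A loop counts as a cycle.

**Lemma 2.1** *Let $\kappa$ be the value at which $u$ last selected an edge, or $-\infty$ if it has selected none.*

1. *A merge along $e$ with head $w$ replaces $S_u$ by $S_u\cup S_w$ and $P_u$ by $P_u\cup\{e\}\cup P_w$.*
2. *Edges covered by $u$ have value at most $\kappa$, and all others have value at least $\kappa$. A finished search covers exactly its edges of negative value.*
3. *If $f\in P_u$, then $d_u(h(f))$ is at most the value of $f$.*

**Proof.** We use induction over the steps. Since the lists are sorted, a least candidate has least value among all uncovered edges. So selecting and finishing preserve the claims.

Consider a merge. Increasing the counter covers $e$ and preserves (2). Now let $x\in S_w$.

- Suppose the entry of $x$ is overwritten. The edges out of $x$ that were covered had value at most $\kappa$ and now have value less than $\kappa$. Their values for $w$ are therefore negative, so they lie in $P_w$ and stay covered. An edge out of $x$ is now covered exactly when its value is less than $\kappa$.
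- Suppose the entry is not overwritten. Every edge of $P_w$ out of $x$ then has value less than $\kappa$ for $u$, so it was already covered.

This proves (1) and (2). After the merge, $d_u(y)\le\kappa+d_w(y)$ for all $y$. Hence edges with an overwritten tail inherit (3) from $w$. Every other covered edge keeps its value. Such an edge either satisfied (3) before or is $e$, and $d_u(w)\le\kappa$. ■

By induction, part (1) has the following consequences, which we use freely. We have $S_u=\{u\}\cup h(P_u)$, and $P_x\subseteq P_u$ for $x\in S_u$. An edge becomes covered only after some search has selected it and its head has finished. In particular, a search $u$ never covers an edge with head $u$, and $d_u(u)$ stays $0$. No search selects an edge twice, so the procedure terminates.

**Lemma 2.2** *If POTENTIAL reports a negative cycle, then $G$ has one. Otherwise it returns a potential $\pi\le0$, and an edge $e$ with tail $x$ has been selected if and only if $\pi(x)+c(e)<0$.*

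**Proof.** Every finite $d_u(x)$ is the cost of a walk from $u$ to $x$. So each waiting arc represents a walk of negative cost, and a cycle of such arcs yields a negative cycle.

If the loop ended with unfinished searches, each would wait for an unfinished search, and the waiting graph would have a cycle. So when $\pi$ is returned all searches are finished, and the selected edges are exactly the edges covered by some search. Lemma 2.1(2) gives the stated description of them. Also $\pi(x)\le d_x(x)=0$.

Let $e$ lead from $x$ to $y$, and choose $u$ with $d_u(x)=\pi(x)$. If $\pi(x)+c(e)\ge0$, then this sum is at least $\pi(y)$. Otherwise $e\in P_u$, and $\pi(y)\le d_u(y)\le\pi(x)+c(e)$. ■

**Implementing POTENTIAL.** A *deletion* is a pair $(u,e)$ such that $e$ is a candidate of $u$ of negative value just before a merge that puts $e$ into $P_u$. Let $D$ be the number of deletions. Let $T$ be the sum of $|S_w|$ over all merges, where $w$ is the head of the edge merged along.

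**Lemma 2.3** *POTENTIAL makes at most $D$ merges and can be implemented in $O((n+D)\log n+T)$ time.*

**Proof.** A merge of $u$ along $e$ gives the deletion $(u,e)$. So there are at most $D$ merges and at most $n+2D$ steps.

We keep each $S_u$ as a list. We store the tables in an $n\times n$ array that is initialized lazily [AHU74, Exercise 2.12], so that an access takes constant time.

Each search holds its candidates of negative value in a Fibonacci heap [FT87], which is updated at the end of each merge. A changed table entry causes at most one insertion or key decrease, in $O(1)$ amortized time. Edges leave the heaps only through deletions, in $O(\log n)$ amortized time each.

The enabled searches are kept in a priority queue, and each search has a list of those waiting for it. The waiting graph is a forest until we stop, so dynamic trees [ST83] maintain it and detect a closing arc in $O(\log n)$ amortized time per step. Computing $\pi$ takes time $O(\sum_u|S_u|)=O(n+T)$. ■

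### 2.2 The average case

Represent a network by its $n\times n$ cost matrix, with $+\infty$ for a missing edge. Following [B83, KS95], a distribution is *endpoint-independent* if it is invariant under exchanging any two entries of a row. Edges of equal cost in a list are put in uniformly random order.

We condition throughout on the sorted sequence of costs out of each vertex. This also fixes $m$. By invariance, the heads in each list form a uniformly random sequence of distinct vertices, independently of the other lists. The input is thus a uniform element of a finite set $\Omega$.

For the analysis we use the *full run*, in which POTENTIAL ignores cycles and continues until no search is enabled. Cycles of the waiting graph are vertex-disjoint and never disappear, and each step forms at most one. A *cycle of the run* means a cycle of this kind. It is *long* if it is not a loop. The actual procedure stops when the first cycle forms.

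Let $G[e\to u]$ be obtained from $G$ by exchanging the names $h(e)$ and $u$ among the heads in the list containing $e$. It lies in $\Omega$, and $G$ can be recovered from it, $e$, and the old head of $e$.

**Lemma 2.4** *Suppose that, in the full run on $G$, step $t$ is the merge that puts $e$ into $P_u$. Let $G'=G[e\to u]$. Call a step on $G$ clean if the acting search does not cover $e$ after it.*

1. *The full run on $G'$ consists of the clean steps, in the same order and with the same effects on the tables. Every edge other than $e$ that it selects has the same head in $G$ and $G'$.*
2. *The run on $G'$ has a cycle $Z$ that enters $u$ by $e$ and is formed by a step preceding $t$. The other vertices of $Z$ finish on $G$. If $t$ is a merge along $e$, then $Z$ is a loop.*
3. *Every other cycle of the run on $G'$ is a cycle of the run on $G$, formed by the same step.*

**Proof.** (1) The *prerequisites* of a step are the previous step of the same search and, for a merge, the finishing step of the search waited for. By Lemma 2.1(1), a step is clean if and only if its prerequisites are clean and it is not a merge along $e$. No clean step finishes $u$.

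Apart from $e$, the only edge whose head can change is an edge $e^*$ of the same list with head $u$. It cannot precede $e$, since $u$ would then cover it. So $e^*$ follows $e$, and no clean step selects it.

Suppose the run on $G'$ has performed exactly the first $k$ clean steps. No merge along $e$ is enabled, because $u$ is unfinished. Any other step that is enabled on $G'$ also becomes enabled on $G$, where it is eventually performed and is clean. So the steps now enabled are exactly the remaining clean steps whose prerequisites are among the first $k$.

If no clean step remains, the run ends. Otherwise the next clean step is enabled. All the enabled steps were also enabled on $G$ when that step was chosen, so it is chosen again.

(2) Put $w_0=u$. Given a search $w_i$ that has an unclean step, consider its first one, which is a merge. The selection just before it is the last step of $w_i$ on $G'$. If the selected edge is $e$, stop. Otherwise let $w_{i+1}$ be its head. This search finished on $G$ before the merge and covers $e$.

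The first unclean steps of $w_0,w_1,\dots$ occur at decreasing times. So the vertices are distinct, and the sequence stops at some $w_j$. On $G'$ the arcs $w_0\to\dots\to w_j\to u$ form the required cycle.

(3) Another cycle avoids $u$, so it does not use $e$. Its selections therefore create the same arcs on $G$. None of these arcs can be the first to be removed, because removing an arc requires its head to have finished, and hence requires the next arc to have been removed. So all of them remain. ■

We next describe what a run leaves undetermined. Stop the full run either at its end or just before a specified search finishes, and let $W$ be the set of unfinished searches. A selected edge is *open* if its head is in $W$. The *record* consists of the steps so far, their effects on the tables, and the heads of the selected edges that are not open.

An input produces a given record if and only if it has the recorded heads and its open edges have heads in $W$. Indeed, the run has used nothing about the head of an open edge except that it is unfinished. The edges preceding an open edge in its list have been covered, so they have recorded heads outside $W$. This gives the following fact.

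> $(*)$ Given the record, each list has at most one open edge, and the heads of the open edges are independent and uniform on $W$.

**Lemma 2.5** *Let $\Lambda$ be the number of loops of the full run. Let $L$ be the length of its first long cycle, or $0$ if there is none. Then $\mathbb E\Lambda\le1$ and $\mathbb EL\le3H_n$.*

**Proof.** Condition on the final record. Each $u\in W$ waits on an open edge $e_u$. By $(*)$, its head is $u$ with probability $1/|W|$. This gives the first bound.

Now condition also on the set $K$ of vertices on long cycles, and on the heads of the open edges other than the $e_u$ with $u\in K$. We may assume $|K|\ge2$. The edges $e_u$, $u\in K$, are distinct, and $u\mapsto h(e_u)$ is a derangement of $K$.

Replace it by any other derangement of $K$. Each arc leaving a vertex outside $K$ is then either unchanged or still leads into $K$, so the set $K$ is preserved. Hence the derangement is uniformly distributed.

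The record orders $K$ by the times of the last selections. The first long cycle is the one whose latest member is earliest. For a uniform *permutation* of $K$, this cycle has length at least $\ell$ with probability $1/\ell$, for $1\le\ell\le|K|$. To see this, write each cycle starting from its latest member, and concatenate the cycles in increasing order of those members. This is the standard bijection onto the orderings of $K$. The event in question says that the first entry is the latest of the first $\ell$ entries.

The expected length for a uniform permutation is thus at most $H_n$. At least a third of the permutations of $K$ are derangements, and the second bound follows. ■

Call a search *early* if it finishes in the full run before any long cycle has formed. In sums over early searches, $S_w$ and $P_w$ denote the final sets.

**Lemma 2.6**

1. $\mathbb ED\le n$.
2. $\mathbb ET\le\mathbb E\sum_{w\text{ early}}|S_w|$.
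3. $\mathbb E\sum_{w\text{ early}}|P_w|\le n(1+3H_n)$.

*Consequently POTENTIAL takes $O(n\log n)$ expected time.*

**Proof.** (1) Let $(u,e)$ be a deletion on $G$, and map $(G,u,e)$ to the pair $(G',h_G(e))$, where $G'=G[e\to u]$. It suffices to show that this map into $\Omega\times V$ is injective.

The deletion precedes every cycle of the run on $G$. So the cycle $Z$ of Lemma 2.4 is the first cycle of the run on $G'$. Call a vertex $v$ of $Z$ *marked* if the edge by which $Z$ enters $v$ has negative value in the final table of $v$ on $G'$. By the definition of a deletion, $u$ is marked.

Suppose that some $v\ne u$ is marked, with entering edge $f$. Then $f$ has head $v$ in $G$ as well, and $v$ finishes on $G$. Labels never increase, so $f$ has negative value when $v$ finishes. By Lemma 2.1(2), $v$ covers an edge with head $v$, which is impossible.

Thus $G'$ determines $u$, as the only marked vertex of its first cycle, and it determines $e$, as the edge entering $u$ on that cycle. The old head $h_G(e)$ then determines $G$.

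(2) Restrict this injection to the triples in which $u$ merges along $e$, and put $w=h_G(e)$. Such a triple contributes $|S_w|$ to $T$. The finishing step of $w$ precedes the merge. It is clean, because $w$ cannot cover an edge with head $w$. So $w$ finishes on $G'$ with the same table.

Here $Z$ is a loop, and all other cycles on $G'$ are formed by steps later than the merge. Hence $w$ is early on $G'$. Summing $|S_w|$ over the distinct pairs $(G',w)$ gives the claim.

(3) Let $w$ be early on $G$, let $e\in P_w$, and put $G'=G[e\to w]$. By Lemma 2.4, the run on $G'$ has a cycle entering $w$ by $e$, and this cycle is either a loop or the first long cycle. Given $G'$, there are therefore at most $\Lambda(G')+L(G')$ choices for $w$. Each determines $e$, and there are at most $n$ choices for the old head of $e$. The number of triples $(G,w,e)$ is thus at most $n\sum_{G'\in\Omega}(\Lambda(G')+L(G'))$. Now apply Lemma 2.5.

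Since $|S_w|\le1+|P_w|$, we obtain $\mathbb ET\le n(2+3H_n)$. The time bound follows from Lemma 2.3. ■

### 2.3 From the potential to the distances

The reduced costs $c(x,y)+\pi(x)-\pi(y)$ are nonnegative. However, they need not be sorted or endpoint-independent, so the result of [MT87] does not apply to them. We use instead the description of the selected edges in Lemma 2.2.

**Lemma 2.7** *Condition on a final record in which all searches finish, and let $R$ be the number of selected edges. For any fixed source $s$, the distances from $s$ can be computed in $O(R+n\log n)$ expected time.*

**Proof.** Call the selected edges *low* and the others *high*. The high edges form a suffix of each list. Given the record, their heads are a uniformly random sequence of vertices not used by the low edges of that list, independently for different lists.

*A slow procedure.* Keep labels $\delta$, initially $0$ at $s$ and $\infty$ elsewhere. Call a vertex *reached* if its label is finite. There are two kinds of events.

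- A reached, unscanned vertex $x$ can be *scanned*, with key $\delta(x)-\pi(x)$. This relaxes its low edges.
- An untried high edge $e$ out of a scanned vertex $x$ can be *tried*, with key $\delta(x)+c(e)$. This relaxes $e$.

We always perform the event of least key. Ties are broken by a fixed order on vertices and edges that respects the order of each list.

Subdivide each high edge $e$ into an edge of cost $c(e)$ followed by an edge of cost $0$, and give the new vertex potential $0$. By Lemma 2.2, all reduced costs are nonnegative. Our procedure is Dijkstra's algorithm on this network with reduced costs. So it computes the distances, and the keys of its events are nondecreasing.

Every finite label is at most the current key. Indeed $\delta(s)=0\le-\pi(s)$, a low edge offers the label $\delta(x)+c(e)<\delta(x)-\pi(x)$, and a high edge offers its own key. A try therefore has an effect only if its head is unreached. In that case we call it *successful*.

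Let $Y$ be the number of tries made while some vertex is unreached. When an edge is tried, its tail and the heads of all earlier edges in its list are reached. If $j$ vertices are unreached, the try is therefore successful with conditional probability at least $j/n$. Hence $\mathbb EY\le nH_n$.

*A fast simulation.* It is enough to perform the scans and the successful tries. The next of these is always the least element of a set $A$, which consists of the reached, unscanned vertices and the high edges from scanned to unreached vertices.

Divide the high edges of each list into consecutive blocks of $b=\lceil\log_2n\rceil$ edges, the last possibly shorter. Keep a Fibonacci heap containing

- the reached, unscanned vertices;
- for each unreached vertex, the least edge into it among the blocks inspected so far, if any;
- for each scanned vertex, a marker for its first uninspected block, if any, ranked as the first edge of that block.

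If the minimum is a marker and some vertex is unreached, we inspect its block and insert the marker of the next block. Each inspected edge causes at most one insertion or key decrease. If the minimum is a marker and all vertices are reached, we discard it. If the minimum is not a marker, it is the least element of $A$, and we perform that event.

When a block is inspected, its first edge is no greater than any element of $A$. The slow procedure therefore tries this edge, and all earlier high edges of its list, while some vertex is still unreached. So at most $n+Y/b$ blocks are inspected, at an amortized cost of $O(\log n)$ each. The remaining work is $O(n)$ heap removals and $O(n+R)$ operations of constant amortized cost. The total is $O(R+Y+n\log n)$. ■

Lemmas 2.2, 2.6 and 2.7 yield our main result.

**Theorem 2.1** *Let $G$ be a network with $n$ vertices and $m$ edges whose real costs are drawn from an endpoint-independent distribution, and let $s$ be a fixed vertex. We can report that $G$ has a negative cycle, if it has one, and otherwise compute*

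1. *the distances from $s$, in $O(m+n\log n)$ total expected time;*
2. *the distances from $s$, in $O(n\log n)$ total expected time, if the edge lists are presorted by cost with ties in uniformly random order;*
3. *the distances between all pairs, in $O(n^2\log n)$ total expected time.*

*The answers are always correct. Random bits are used only in (1) and (3), to order edges of equal cost within a list.*

**Proof.** For (2), run POTENTIAL and, if it returns a potential, apply Lemma 2.7. In that case $R\le D$, and $\mathbb ED\le n$.

For (3), sort the lists in $O(n^2\log n)$ time, run POTENTIAL once, and apply Lemma 2.7 to each source.

For (1), shuffle each list and build a binary heap on it, breaking ties by shuffled position. This takes $O(m+n)$ time. The sorted order is then produced on demand, in $O(\log n)$ time per edge. POTENTIAL accesses only the selected edges and one further edge per list, which is $O(n+D)$ edges. If it returns a potential, we run Dijkstra's algorithm on the reduced costs in $O(m+n\log n)$ time [FT87]. ■

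## 3 Two Variations of the Model

### 3.1 Networks without loops

In the *loopless* model there are no loops, and the distribution is invariant under exchanging two off-diagonal entries of a row. Lemmas 2.1–2.4 are deterministic and still apply.

In $(*)$, the head of an open edge is now uniform on $W$ minus its tail. The tail of $e_u$ is either $u$ or a finished vertex. So $h(e_u)=u$ has probability at most $1/|W|$, and every derangement in the proof of Lemma 2.5 is still allowed. That lemma therefore remains true. Lemma 2.7 holds with the same proof.

The difficulty is that $G[e\to u]$ leaves the model when $u$ is the tail of $e$. We handle these cases with the next lemma.

**Lemma 3.1** *Let each vertex $x$ of a set $W$ independently pick a uniformly random subset, of fixed size, of a ground set that excludes $x$ and misses at most one other vertex of $W$. Let $q_x$ be the fraction of the ground set picked ($0$ if it is empty), and let $Q=\sum_xq_x$. Let $F$ be the event that no two vertices of $W$ pick each other, and let $g$ count the vertices that pick a fixed $w$. Then*
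$$\Pr(F)=O((1+Q)^{-2}),\qquad \mathbb E[g\,1_F]=O((1+Q)^{-1}).$$

**Proof.** The number of mutual pairs has mean $\mu\ge(Q^2-Q)/2-Q$, which is at least $Q^2/4$ for $Q\ge6$. The indicators of two disjoint pairs are independent. Those of two pairs sharing a vertex $x$ are nonpositively correlated, because $x$ picks two given vertices with probability at most $q_x^2$. So the variance is at most $\mu$, and Chebyshev's inequality gives $\Pr(F)\le4/Q^2$ for $Q\ge6$.

Applying this bound to $W\setminus\{x\}$ gives $\Pr(x\text{ picks }w,\ F)=O(q_x(1+Q)^{-2})$. Sum over $x$. ■

**Theorem 3.1** *Theorem 2.1 also holds in the loopless model.*

**Proof.** Let $a_x$ be the number of negative edges out of $x$, and let $M=\sum_xa_x$. We first test whether the negative edges alone contain a cycle, and we continue only on the event $\mathcal A$ that they do not.

For unsorted lists the test takes $O(m+n)$ time. For sorted lists, round $j=0,1,\dots$ tests the first $2^jn$ negative edges, ordered by tail and position, until a cycle is found or all have been included. Round $j$ takes $O(2^jn)$ time. By Lemma 3.1 it is followed by another round with probability $O(4^{-j})$. So the test takes $O(n)$ expected time.

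Let $g(w)$ count the negative edges into $w$. Lemma 3.1 with $Q=M/(n-1)$ gives
$$M\Pr(\mathcal A)=O(n),\qquad \sum_w(1+a_w)\,\mathbb E[g(w)1_{\mathcal A}]=O(n).\tag{1}$$
It remains to show that $\mathbb E[D1_{\mathcal A}]=O(n)$ and $\mathbb E[T1_{\mathcal A}]=O(n\log n)$.

Call an edge *own* for search $u$ if its tail is $u$, and *foreign* otherwise. Covered own edges are negative, so there are at most $M$ own deletions. Redirecting a foreign edge stays within the model, so the proof of Lemma 2.6(1) applies to foreign deletions. Together with (1), this bounds $D$.

Let $f(w)$ be the number of foreign edges in $P_w$ if $w$ is early, and $0$ otherwise. The proof of Lemma 2.6(3) gives $\mathbb E\sum_wf(w)=O(n\log n)$. For early $w$ we have $|S_w|\le1+a_w+f(w)$.

*Merges along foreign edges.* If $u$ selects a foreign edge with tail $x$, then $P_x\subseteq P_u$, so this edge is nonnegative. Redirecting it changes only that edge and possibly a later one in its list. So redirection preserves $\mathcal A$. By the proof of Lemma 2.6(2), these merges contribute at most $n+M\Pr(\mathcal A)+\mathbb E\sum_wf(w)=O(n\log n)$ to $\mathbb E[T1_{\mathcal A}]$.

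*Merges along own edges.* Let $B_w$ be the event that $w$ finishes before any cycle forms. These merges contribute at most $\sum_wg(w)(1+a_w+f(w))1_{B_w}$ to $T$. By (1), it suffices to prove
$$\mathbb E[g(w)f(w)1_{B_w}1_{\mathcal A}]=O(\mathbb Ef(w)).\tag{2}$$

Condition on the record just before $w$ finishes. The event $B_w$ says that the waiting arcs within $W$ form a forest, and $f(w)$ is constant on this event. Every negative edge into $w$ has its tail in $W$. So $g(w)=g_1+g_2$, where $g_1$ counts the open ones and $g_2$ the unselected ones.

Given also the heads of the open edges, the unselected negative edges out of $W$ satisfy the hypothesis of Lemma 3.1. Hence $\mathbb E[g_21_{B_w}1_{\mathcal A}]=O(\Pr(B_w))$.

For $g_1$, take an assignment of heads to the open edges that satisfies $B_w$. The tails of the edges counted by $g_1$ are children of $w$ in the forest. All but at most one of them have a subtree with at most $|W|/2$ vertices. For such a child $x$, redirect its open edge to any vertex of $W$ outside its subtree. There are at least $|W|/2$ choices. No other search waits on this edge, because $x$ is unfinished, so the result is again a forest.

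The new assignment and $x$ determine the old assignment and the choice made. Therefore
$$\mathbb E[(g_1-1)1_{B_w}]\cdot|W|/2\le|W|\Pr(B_w),$$
that is, $\mathbb E[g_11_{B_w}]\le3\Pr(B_w)$. Multiplying the two bounds by the value of $f(w)$ on $B_w$ and averaging over the records gives (2). ■

### 3.2 A single random permutation

Call a distribution on $n\times n$ cost matrices, diagonal included, *column-exchangeable* if it is invariant under permutations of the columns. Every endpoint-independent distribution in the sense of Section 2.2 has this property. So does the distribution obtained by applying one uniformly random column permutation to a matrix chosen by an adversary.

**Theorem 3.2** *There is a deterministic algorithm that reports a negative cycle if one exists, and otherwise computes the distances from $s$, in $O(n^2)$ expected time under every column-exchangeable distribution. Ties among the costs are allowed.*

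**Proof.** *The algorithm.* Searches now cover vertices. Search $u$ keeps a vector $D_u$, initially $c(u,\cdot)$, and a set $P_u\subseteq V$, initially empty. If no uncovered entry is negative, it finishes. Otherwise it selects the set $J$ of all uncovered vertices whose entry has the least value $\kappa$, and it waits until all of them have finished.

It then goes through $J$ in reverse order of finishing. For each $w\in J$ that is still uncovered, it performs the merge
$$D_u:=\min(D_u,\kappa+D_w),\qquad P_u:=P_u\cup\{w\}\cup P_w.$$
After that it selects again or finishes. We continue until no search can proceed.

By induction, $x\in P_u$ implies that $x$ is finished and $P_x\subseteq P_u$. So the merged members of $J$ are exactly those covered by no other member of $J$. In particular, the outcome does not depend on the schedule.

*Correctness.* We maintain three invariants. Covered entries are at most $\kappa$. Uncovered entries are at least $\kappa$. Every covered $x$ satisfies
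$$D_u(y)\le D_u(x)+c(x,y)\quad\text{for all }y.\tag{3}$$
By the first invariant, a finished search covers exactly its negative entries. It follows that a merge preserves the first two invariants.

For the third, let $x$ be covered after a merge with $w$. If $D_u(x)$ decreased, it is now below $\kappa$. Then $x\in P_w$, and (3) is inherited from $w$. If it did not decrease, there are two cases. Either $x=w$, and (3) follows from $D_u(w)=\kappa$ and $D_w\le c(w,\cdot)$. Or $x$ was covered before, since an uncovered member of $P_w$ would have decreased, and (3) persists.

Every finite $D_u(y)$ is the cost of a walk from $u$ to $y$. If some searches remain unfinished, each has a negative walk to an unfinished vertex, so a negative cycle exists.

Otherwise put $\pi(x)=\min(0,\min_uD_u(x))$. If $\pi(x)=0$, then $\pi(y)\le D_x(y)\le c(x,y)$. If $\pi(x)=D_u(x)<0$, then (3) gives $\pi(y)\le\pi(x)+c(x,y)$. So $\pi$ is a potential, and Dijkstra's algorithm finds the distances in $O(n^2)$ time.

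*Running time.* A selection or a merge takes $O(n)$ time, including the bookkeeping for waiting. Every selection of a search, except possibly its last, is followed by a merge. It suffices to show that the expected number of merges is at most $n$.

We may assume that $c(u,\sigma(j))=C_{uj}$, where $C$ is a fixed matrix and $\sigma$ is a uniformly random bijection from columns to vertices. Say that $\sigma(j)$ *owns* column $j$. Regard $D_u$, $P_u$ and $J$ as indexed by columns. Then $\sigma$ serves only to tell which search a column stands for.

At the end of the run, call an unfinished search *stuck on itself* if exactly one column of its set $J$ has an unfinished owner, and that owner is the search itself. Permuting ownership among the set $W$ of unfinished vertices leaves the outcome unchanged. So, given the outcome and the columns owned by the finished vertices, each member of $W$ is stuck on itself with probability at most $1/|W|$. The expected number of such searches is at most $1$.

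Suppose that under $\sigma$ the search $u$ merges column $j\in J$. Let $\sigma'$ exchange the owners of $j$ and $j'=\sigma^{-1}(u)$. Let $X$ consist of

- the columns covered by $u$ when it selected $J$,
- the columns of $J\setminus\{j\}$, and
- the columns covered by the owners of the columns of $J\setminus\{j\}$.

Then $j\notin X$, because $j$ is merged. Also $j'\notin X$, because all owners of columns of $X$ finish while $u$ is unfinished.

These owners wait only for columns of $X$, and so does $u$ before it selects $J$. All of this work therefore also takes place under $\sigma'$. There $u$ owns $j$, so $u$ ends stuck on itself.

The triple $(\sigma',u,\sigma(j))$ determines $(\sigma,u,j)$. Hence the expected number of merges is at most $n$ times the expected number of searches stuck on themselves, and so at most $n$. ■

This bound is optimal for matrix input. On a complete network with positive costs, an algorithm that is always correct must read every entry, since an unread entry could create a negative cycle.

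## 4 Conclusion and Open Problems

In the endpoint-independent model, with access to sorted outgoing lists and ties in random order, SSSP with real costs has expected complexity $\Theta(n\log n)$, the same as with nonnegative costs.

Several questions remain. Our bounds hold in expectation, and it would be good to have them with high probability, as [MP97] does for nonnegative costs. We do not know whether one random column permutation suffices for $O(m+n\log n)$ expected time on sparse networks. Finally, can dense networks with real costs be solved in $O(n^2)$ time with no assumption on the input?
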